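# A Lower Bound for Learning Functions With Small Module DNF and CNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Meng learn a decision tree over $Z_N^n$ with $s$ leaves, whose nodes $ax_i \pmod N$ share one coefficient, with $s(s+1)\gamma(N)$ equivalence queries and $s^2n\gamma(N)$ membership queries. Here $N=p_1^{t_1}\cdots p_r^{t_r}$ and $\gamma(N)$ is the number of divisors of $N$. Their method uses only that the target has a module DNF and a module CNF of total size $s$. We determine how many queries such targets require.

Let $\lambda(N)=\sum_i t_i(p_i-1)$. When the coefficients are arbitrary, the optimal total number of queries is $\Theta(sn\log\gamma(N))$, for every $N\ge2$, $n\ge25$ and $12(n\lambda(N))^2\le s\le N^{n/2}$. With one nonzero coefficient it is $\Theta(sn)$ in a corresponding range. Boolean functions with an $m$-term DNF and an $m'$-clause CNF need $\Theta(mm')$ queries when $\max(32,\log n)\le m\le m'\le n$. The lower bounds hold for randomized learners with arbitrary hypotheses. The matching upper bounds count queries and do not restrict the running time.

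## 1 Introduction

A decision tree with $s$ leaves has a DNF and a CNF with $s$ terms and clauses altogether. Bshouty's monotone theory [4] learns every boolean function in time polynomial in this combined size and the number of variables, using equivalence and membership queries. It therefore learns decision trees. Multiplicity automata [3] later gave a second method for trees, which relies on the disjointness of the leaves.

Chen and Meng [5] followed the first route for trees over $Z_N^n$ whose nodes compute $ax_i\pmod N$ with a common coefficient $a$. They start from a $CDNF$ algorithm of Chen, Fox and Meng. For known $a$, and a target with $m$ module terms and $m'$ module clauses, its stated cost is $(m+1)m'$ equivalence queries and $mm'n$ membership queries [5, Lemma 6.1]. For unknown $a$ they run one copy per divisor of $N$, which multiplies both costs by $\gamma(N)$ [5, Theorem 7.4].

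This raises two questions. Is the product $mm'$ necessary? Does the number of divisors of $N$ really govern the difficulty of learning module terms?

The familiar lower bounds answer neither. Decision trees give $\Omega(s\log n)$ in the boolean case. Attaching an arbitrary conjunction to each of $m$ addresses gives $\Omega(mn)$ for $m$-term DNF, but the natural CNF of such a function has about $mn$ clauses. We know of no earlier boolean lower bound above order $s\log n$ in terms of the combined size $s$, when hypotheses are unrestricted. Query algorithms for unions of residue classes in one variable have recently been studied in [8].

Let $q=N/\gcd(a,N)$. We obtain the following bounds, with absolute constants.

| Targets of size $s$ | Optimal total number of queries | Range |
|---|---|---|
| Module DNF and CNF, any coefficients | $\Theta(sn\log\gamma(N))$ | $n\ge25$, $12(n\lambda(N))^2\le s\le N^{n/2}$ |
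| Module DNF and CNF, one known coefficient $a\neq0$ | $\Theta(sn)$ | $n\ge25$, $8n^2q\le s\le q^{n/2}$ |
| $N$-branch trees, any coefficients | $\Theta(s+(s/N)\log n)$ | $n\ge4$, $4N\le s\le N^{n/2}$ |

The first line is our main result. It shows that once coefficients may differ, the number of divisors is the right parameter and enters through its logarithm. For a common but unknown coefficient, our upper bound grows only by an additive $\log\gamma(N)$. The third line is a routine calculation, included for comparison. It shows that a learner which works for all small DNF and CNF pairs cannot come close to the optimal bound for trees.

We also prove that $\Omega(mm'/q^2)$ queries are necessary with a known coefficient when $8q^2\le m\le m'\le n$. Thus, for fixed $q$, the product $mm'$ cannot be removed from the total cost of the algorithms in [4] and [5].

The main construction starts from an example about unions of geometric boxes, due to Kupavskii, Mustafa and Pach [9] and building on Pach and Tardos [12]; see also [6]. That example controls only the DNF size. We adapt it to prime powers with unequal exponents. We then multiply two copies, so that the DNF describes a matrix by rows and the CNF describes it by columns. Inputs that name no entry of the matrix are expensive to cover, but many matrices can share that cost.

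Section 2 fixes the model, and section 3 treats trees. Section 4 translates module terms into boxes and proves the upper bound. Sections 5 and 6 give the construction, from which section 7 derives the main theorem. Section 8 deals with a common coefficient, and section 9 lists what remains open.

## 2 The Learning Model

We use Angluin's model [1]. The learner knows a class $\mathbf C$ of boolean-valued functions on a finite domain and must identify a target $f\in\mathbf C$. A membership query at $x$ returns $f(x)$. An equivalence query with any function $h$ returns "yes" if $h=f$, and otherwise a point where they differ. The learner succeeds when it receives "yes".

Let $Q(\mathbf C)$ be the least worst-case total number of queries of a deterministic learner. Let $VC(\mathbf C)$ be the Vapnik–Chervonenkis dimension. Logarithms have base 2.

We have $VC(\mathbf C)\le\log|\mathbf C|$. The halving algorithm [1, 10], which proposes the majority vote of the remaining candidates, gives

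$$Q(\mathbf C)\le\log|\mathbf C|+1 \tag{1}$$

with equivalence queries alone. Maass and Turán [11] proved that $Q(\mathbf C)=\Omega(VC(\mathbf C))$. For our main examples the usual adversary argument applies directly.

Call functions $f_M$, $M\in\{0,1\}^D$, a *conjunctive family of dimension $D$* if:

1. for each $x$, the map $M\mapsto f_M(x)$ is either identically 0 or a conjunction, possibly empty, of bits of $M$;
2. for each $j$ there is a point $x^j$ with $f_M(x^j)=M_j$ for all $M$.

**Lemma 2.1.** *If $\mathbf C$ contains a conjunctive family of dimension $D$, then $VC(\mathbf C)\ge D$ and $Q(\mathbf C)\ge D$. A randomized learner that succeeds with probability at least $1/2$ within $K$ queries, for every target and teacher, has $K\ge D/4$.*

**Proof.** The points $x^j$ are shattered. Against a deterministic learner, keep a partial assignment to $M$. If the answer to a membership query is not yet determined, set one unassigned bit of its conjunction to 0. For an equivalence query $h$, choose an unassigned $j$, set $M_j=1-h(x^j)$, and return $x^j$. Each query assigns at most one bit, so none of the first $D$ queries succeeds.

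Against a randomized learner, choose $M$ uniformly and let the teacher inspect new bits one at a time. For an undetermined membership query, it inspects bits of the conjunction until it finds a 0 or exhausts them. For an equivalence query, it inspects bits until $M_j\ne h(x^j)$ and returns $x^j$. If it runs out of bits, it knows $M$ and gives any correct answer.

Given the history, the uninspected bits are uniform. Each query therefore inspects at most two new bits in expectation. Success requires all $D$ bits to be inspected, so Markov's inequality gives $1/2\le2K/D$. □

## 3 Decision Trees With Module Nodes

As in [5], an internal node computes $ax_i\pmod N$ and has $N$ outgoing edges. Leaves carry 0 or 1. We allow $a$ to vary from node to node. Let $\mathbf T_{N,n}(s)$ be the class of functions computed by such trees with at most $s$ leaves.

**Proposition 3.1.** *If $n\ge4$ and $4N\le s\le N^{n/2}$, then $Q(\mathbf T_{N,n}(s))=\Theta(s+(s/N)\log n)$. The lower bound holds even when all coefficients equal 1.*

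**Proof.** A tree has at most $s/(N-1)\le2s/N$ internal nodes. It is determined by its preorder word over $\{\text{internal},0,1\}$ and the labels of its internal nodes. There are thus at most $3^{2s}(nN)^{2s/N}$ trees, and (1) gives the upper bound.

For the lower bound, grow a tree on the first $\lceil n/2\rceil$ variables, never repeating a variable on a path. Each step adds $N-1$ leaves, so we can stop with between $s/4$ and $s/2$ leaves, all reachable. Their labels are arbitrary, which shatters at least $s/4$ points.

Alternatively, replace $\lfloor s/(2N)\rfloor$ of these leaves by nodes. Each new node reads one of the last $\lfloor n/2\rfloor$ variables and accepts exactly the value 1. The tree still has at most $s$ leaves. The choice of variable shatters $\lfloor\log\lfloor n/2\rfloor\rfloor$ points at each new node, one per bit of its index, independently of the other nodes. Now apply [11]. □

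## 4 Module DNF and CNF as Covers by Boxes

A *module term* is a conjunction of congruences $ax_i\equiv b\pmod N$, and a *module clause* is the negation of a module term. Let $\mathbf C_{N,n}(s)$ consist of the functions on $Z_N^n$ having a module DNF and a module CNF with at most $s$ terms and clauses in total. Let $\mathbf C^a_{N,n}(s)$ be the subclass in which every coefficient is $a$. We write $\mathbf C^a_{N,n}(m,m')$ when there are at most $m$ terms and at most $m'$ clauses.

A *coordinate* of *radix* $p\ge2$ and *depth* $t\ge1$ is a copy of $Z_{p^t}$, where $p$ need not be prime. A *space* $X$ is a product of $d$ coordinates, with radices $p_i$ and depths $t_i$. A *box* is a set

$$\{x\in X:\ x_i\equiv b_i \pmod{p_i^{u_i}}\text{ for all }i\},\qquad 0\le u_i\le t_i,$$

and $(u_1,\dots,u_d)$ is its *shape*. Put

$$L=\sum_i\log(t_i+1),\qquad \Lambda=\sum_i t_i(p_i-1),\qquad \tau=\max_i t_i .$$

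There are $2^L$ shapes, and $d\le\Lambda$. Let $\mathbf C(X,s)$ consist of the functions $f$ such that $X$ is covered by at most $s$ boxes, on each of which $f$ is constant.

The solution set of $ax\equiv b\pmod N$ is empty or a residue class modulo $N/\gcd(a,N)$. Every such class occurs for some $b$, and every divisor of $N$ occurs as the modulus for some $a$. With the Chinese remainder theorem this gives two facts.

**Fact 1.** *$Z_N^n$ is a space $X$ with $d=nr$, $L=n\log\gamma(N)$ and $\Lambda=n\lambda(N)$, and $\mathbf C_{N,n}(s)=\mathbf C(X,s)$.*

**Fact 2.** *Let $a\ne0$ and $q=N/\gcd(a,N)$. Let $X=Z_q^n$ have $n$ coordinates of radix $q$ and depth 1. The satisfiable module terms with coefficient $a$ are exactly the preimages of the boxes of $X$ under reduction modulo $q$.*

Composition with this reduction preserves both the cardinality of a class and the property of being a conjunctive family.

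The following count uses a first-uncovered-point argument, of the kind used for covering systems in [2].

**Lemma 4.1.** *$|\mathbf C(X,s)|\le2^{s(L+1)}$.*

**Proof.** Fix an order on $X$, and take a cover for $f$. Repeatedly find the first point not yet covered, select a box of the cover containing it, and record the shape of that box and the value of $f$ on it. A point and a shape determine a box, so the records determine $f$. There are at most $s$ records, each with $2^{L+1}$ possibilities. Decoding stops when $X$ is covered, so we may pad to exactly $s$ records. □

**Lemma 4.2.** *Let $U$ be a space with largest radix $p$, and let $1\le\rho\le|U|$ be real. Then $U$ has a partition into $A$ boxes with $\rho-(p-1)<A\le\rho$.*

**Proof.** Start with the box $U$. A box with more than one point splits into $p_i$ boxes when some $u_i$ is increased by one. Split as long as the number of boxes stays at most $\rho$. At the end, either all boxes are points and $A=\rho$, or $A+p_i-1>\rho$ for some $i$. □

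## 5 Selecting Many Cells With Few Boxes

We want a box to carry about $\log(t+1)$ independent bits for each coordinate of depth $t$. The first lemma is a version of the construction in [9], restated in [6], in which different directions may have different sizes.

Fix $G\ge1$ and integers $\ell=\ell_0\ge\ell_1\ge\dots\ge\ell_G\ge1$. Put

$$K_h=2^{\ell_h},\qquad k=K_0,\qquad S=\ell_1+\dots+\ell_G .$$

An *item* is a triple $(g,i,w)$ with $1\le g\le G$, $1\le i\le\ell_g$, $w\in\{0,1\}^\ell$ and $w_i=0$. We call $g$ its *group*. There are $kS/2$ items.

A *probe* is a tuple $(b^0,\dots,b^G)$ with $b^h\in\{0,1\}^{\ell_h}$. It *hits* $(g,i,w)$ if $b^0$ ends with $w_i\cdots w_\ell$ and $b^g$ begins with $w_1\cdots w_i$.

**Lemma 5.1.** *For every set $F$ of items there are $k$ probes such that the items hit by at least one of them are exactly those in $F$.*

**Proof.** For each $g$ and $i\le\ell_g$, define a permutation $\varphi_{g,i}$ of $\{0,1\}^\ell$ as follows. Pair each $w$ having $w_i=0$ with the string obtained by flipping bit $i$. Fix both strings if $(g,i,w)\in F$, and exchange them otherwise. Let $\psi_{g,i}=\varphi_{g,i}\circ\dots\circ\varphi_{g,1}$, and let $\psi_{g,0}$ be the identity.

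For each $c\in\{0,1\}^\ell$, take the probe in which $b^0=c$ and $b^g$ consists of the first $\ell_g$ bits of $\psi_{g,\ell_g}(c)$. Since $\varphi_{g,i}$ changes only bit $i$,

$$\psi_{g,i}(c)=b^g_1\cdots b^g_i\,c_{i+1}\cdots c_\ell .$$

Hence this probe hits $(g,i,w)$ if and only if $\psi_{g,i-1}(c)=w$ and $\psi_{g,i}(c)=w$. Exactly one $c$ satisfies the first equation. It satisfies the second exactly when $\varphi_{g,i}$ fixes $w$, that is, when $(g,i,w)\in F$. □

An *$(E,k,W)$-system* in a space is a collection of $E$ disjoint boxes, called *cells*, with two properties:

* **(a)** The set of points lying in no cell is a union of at most $W$ boxes, called *gap boxes*.
* **(b)** For every set $F$ of cells, there are at most $k$ boxes whose union contains all cells in $F$ and meets no other cell.

**Lemma 5.2.** *Let a space have coordinates $\xi_h,\eta_h,\zeta_h$ for $0\le h\le G$, where those with index $h$ have depth at least $K_h-1$. Then it has a $(kS/2,\ k,\ \Lambda+2Gk^4)$-system.*

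**Proof.** Read each $b^h$ as an integer in $[0,K_h-1]$. For $h=0$ the last bit is the most significant, and for $h\ge1$ the first bit is. Each item $e$ then determines intervals $I_0(e),\dots,I_G(e)$ such that a probe hits $e$ exactly when $b^h\in I_h(e)$ for all $h$. If $e$ has group $g$, then $I_h(e)=[0,K_h-1]$ for $h\notin\{0,g\}$. As in [12], we encode an interval by its two endpoints.

*Levels.* Consider $\xi_h$ or $\eta_h$, and let $p$ be its radix. For $0\le u<K_h-1$, a value has *level $u$* if it is congruent to $p^u$ modulo $p^{u+1}$. It has the *top level* $K_h-1$ if it is divisible by $p^{K_h-1}$. For $0\le j\le K_h-1$, a value of level $u$ is divisible by $p^j$ exactly when $u\ge j$. The values with no level form $(K_h-1)(p-2)$ residue classes.

For $1\le h\le G$, let *flag $h$* be the residue of $\zeta_h$ modulo its radix. The coordinate $\zeta_0$ is not used.

*Cells.* For an item $e$ of group $g$, let $B_e$ be the box on which:

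* $\xi_h$ has level $\max I_h(e)$ and $\eta_h$ has level $K_h-1-\min I_h(e)$, for all $h$;
* flags $1,\dots,g$ are 1 and the remaining flags are 0.

*Property (b).* To a probe, associate the box on which each $\xi_h$ is divisible by its radix to the power $b^h$, and each $\eta_h$ is divisible by its radix to the power $K_h-1-b^h$. This box contains $B_e$ if the probe hits $e$, and is disjoint from $B_e$ otherwise. Lemma 5.1 gives (b). Taking $F$ to be a singleton also shows that the cells are disjoint.

*Property (a).* Use the following boxes, none of which meets a cell.

1. Some $\xi_h$ or $\eta_h$ lies in a specified class with no level, or some flag has a specified value other than 0 and 1. There are at most $\Lambda$ such boxes.
2. Flag 1 is 0; or, for some $h<G$, flag $h$ is 0 and flag $h+1$ is 1. There are $G$ such boxes.
3. For some $h\ge1$, one of the conditions "flag $h$ is 0" and "flag $h+1$ is 1" holds, and one of $\xi_h,\eta_h$ has a specified level below the top. The second flag condition is omitted for $h=G$. There are at most $4Gk$ such boxes.
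4. The flags are those of a group $g$, and the levels of $\xi_0,\eta_0,\xi_g,\eta_g$ form a specified quadruple that occurs in no cell of group $g$. There are at most $Gk^4$ such boxes.

A point outside types 1 and 2 has all its levels defined and has the flags of some group $g$. If it is also outside type 3, its levels are at the top for all $h\notin\{0,g\}$. If it is outside type 4 as well, it lies in a cell. Finally, $1+4k\le k^4$ because $k\ge2$. □

## 6 Making the DNF and the CNF Small Together

Property (b) gives a small DNF, but says nothing about the complement of that DNF. The next lemma uses one system for the ones and another for the zeros.

**Lemma 6.1.** *Let the spaces $V$ and $Y$ each have an $(E,k,W)$-system, and let the space $U$ be partitioned into $A$ boxes. If*

$$s\ge(E+1)W+2AEk,$$

*then $\mathbf C(U\times V\times Y,s)$ contains a conjunctive family of dimension $AE^2$.*

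**Proof.** Denote the parts of $U$ by $U_\alpha$, and the cells by $V_e$ and $Y_{e'}$. For an array of bits $M(\alpha,e,e')$ define

$$f_M(u,v,y)=\begin{cases}0&\text{if $v$ is in no cell,}\\ 1&\text{if $v$ is in a cell and $y$ is in no cell,}\\ M(\alpha,e,e')&\text{if }(u,v,y)\in U_\alpha\times V_e\times Y_{e'}.\end{cases}$$

This is a conjunctive family of dimension $AE^2$. We exhibit a cover for $f_M$.

The first case is covered exactly by the boxes $U\times P\times Y$, where $P$ is a gap box of $V$. The second is covered exactly by the boxes $U\times V_e\times P$, where $P$ is a gap box of $Y$. These are at most $(E+1)W$ boxes, however large $A$ is.

For each $\alpha$ and $e$, apply (b) in $Y$ to the cells $Y_{e'}$ with $M(\alpha,e,e')=1$. For each resulting box $P$, take $U_\alpha\times V_e\times P$. A point of $P$ lies either in a selected cell or in no cell. In both cases $f_M=1$.

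For each $\alpha$ and $e'$, apply (b) in $V$ to the cells $V_e$ with $M(\alpha,e,e')=0$. For each resulting box $P$, take $U_\alpha\times P\times Y_{e'}$. Again a point of $P$ lies either in a selected cell or in no cell. In both cases $f_M=0$.

These last two collections cover the third case with at most $2AEk$ boxes. □

## 7 The Optimal Dependence on $\gamma(N)$

It remains to divide the coordinates among $U$, $V$ and $Y$.

**Lemma 7.1.** *Let $X$ be a space with $L\ge25\log(\tau+1)$, and let $8d\Lambda\sqrt\tau\le s\le|X|^{1/2}$. Then $\mathbf C(X,s)$ contains a conjunctive family of dimension at least $sL/36000$.*

**Proof.** Since $L\le d\log(\tau+1)$, we have $d\ge25$. List the coordinates by nonincreasing depth. Cut the list into blocks $0,\dots,G$ of twelve coordinates each, leaving fewer than twelve at the end. Then $1\le G\le d/12$.

From each block, give the six coordinates of largest cardinality to $U$, three others to $V$, and the remaining three to $Y$. Give the leftover coordinates to $U$. Then $|U|\ge|X|^{1/2}\ge s$.

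Let $\theta_h$ be the least depth in block $h$, and put

$$\ell_h=\left\lceil\tfrac1{12}\log(\theta_h+1)\right\rceil .$$

These integers are positive and nonincreasing. Since $\lceil x/12\rceil\le x$ for $x\ge1$, we have $2^{\ell_h}-1\le\theta_h$. By Lemma 5.2, both $V$ and $Y$ have $(E,k,W)$-systems with

$$k=2^{\ell_0},\qquad E=kS/2,\qquad W=\Lambda+2Gk^4,$$

where $\Lambda$ is taken for the whole space $X$.

Blocks 0 and 1 contribute at most $24\log(\tau+1)\le24L/25$ to $L$. For $g\ge1$, the block or remainder following block $g$ contributes at most $12\log(\theta_g+1)\le144\ell_g$. Therefore

$$S\ge L/3600. \tag{2}$$

From $k\le2(\tau+1)^{1/12}$ we get $k^6\le91\sqrt\tau$. Using $\ell_0\le k/2$, $G\le d/12$, $d\le\Lambda$ and $k\ge2$, we also get $E\le dk^2/48$ and $W\le\Lambda k^4$. Consequently

$$(E+1)W\le2EW\le\frac{d\Lambda k^6}{24}\le4d\Lambda\sqrt\tau\le\frac s2,\qquad 4Ek\le\frac{dk^3}{12}\le\frac{dk^6}{96}\le d\sqrt\tau .$$

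Put $\rho=s/(4Ek)$, so that $8\Lambda\le\rho\le|U|$. Lemma 4.2 partitions $U$ into $A$ boxes with

$$\rho\ge A>\rho-\Lambda\ge\frac{7\rho}8\ge\frac{s}{5Ek}.$$

Then $2AEk\le s/2$, so Lemma 6.1 applies. By (2), the dimension obtained is

$$AE^2\ge\frac{sE}{5k}=\frac{sS}{10}\ge\frac{sL}{36000}.\qquad\square$$

**Theorem 7.2.** *Let $N=p_1^{t_1}\cdots p_r^{t_r}\ge2$ and $\tau=\max_i t_i$. Suppose that*

$$\gamma(N)^n\ge(\tau+1)^{25}\qquad\text{and}\qquad 8n^2r\lambda(N)\sqrt\tau\le s\le N^{n/2}.$$

*Then*

$$\frac{sn\log\gamma(N)}{36000}\ \le\ Q(\mathbf C_{N,n}(s))\ \le\ sn\log\gamma(N)+s+1 .$$

*The same inequalities hold for the VC dimension, and randomized learners need at least a quarter of the lower bound. The assumptions hold whenever $n\ge25$ and $12(n\lambda(N))^2\le s\le N^{n/2}$.*

**Proof.** Use Fact 1. The lower bounds follow from Lemmas 7.1 and 2.1, and the upper bounds from Lemma 4.1 and (1).

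For the last statement, note that $\gamma(N)\ge\tau+1$. Also $\lambda(N)\ge\tau$ and $\lambda(N)\ge1+2+\dots+r\ge r^2/2$. Hence $8r\sqrt\tau\le8\sqrt2\,\lambda(N)\le12\lambda(N)$. □

The theorem also applies to one variable when $N$ has enough prime factors. In that case a module DNF and CNF form a covering system of the integers, whose progressions are colored by the value of the function.

**Corollary 7.3.** *There are constants $c,C>0$ such that for all sufficiently large $s$,*

$$c\,\frac{s^{4/3}}{(\log s)^{1/3}}\ \le\ \max_N Q(\mathbf C_{N,1}(s))\ \le\ C\,\frac{s^{3/2}}{(\log s)^{1/2}} .$$

**Proof.** Let $N$ be the product of the first $r$ primes. Then $\tau=1$, $\log\gamma(N)=r$, and $\lambda(N)=O(r^2\log r)$ by Chebyshev's estimate. Take $r=\lfloor\varepsilon(s/\log s)^{1/3}\rfloor$ for a small constant $\varepsilon>0$. For large $s$ we have $r\ge25$ and $8r\lambda(N)\le s\le2^{r/2}\le N^{1/2}$. Theorem 7.2 gives the lower bound.

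By [2, Theorem 1.1], there are $\exp(O(s^{3/2}/\sqrt{\log s}))$ minimal covering systems with at most $s$ progressions. Each has at most $2^s$ colorings, and (1) gives the upper bound. □

**Remark 7.4.** For $N=p^t$, the case singled out in [5, Remark 7.5], the theorem gives $\Theta(sn\log(t+1))$. Some assumption on $n$ is needed here. If $n=1$, any two boxes are nested or disjoint, so a minimal cover is the leaf set of a full $p$-ary tree. There are then at most $3^{2s}$ functions, and $O(s)$ queries suffice. Some lower bound on $s$ is needed as well: fewer than $p$ proper boxes cannot cover $Z_{p^t}^n$, so for $s<p$ the class contains only constants.

## 8 Learning With a Common Coefficient

Throughout this section $a\ne0$ and $q=N/\gcd(a,N)$.

**Theorem 8.1.** *If $n\ge25$ and $8n^2q\le s\le q^{n/2}$, then*

$$sn/36000\le Q(\mathbf C^a_{N,n}(s))\le s(n+1)+1 .$$

*For all $n$ and $s$, if the common coefficient is unknown, then $s(n+1)+\log\gamma(N)+1$ equivalence queries suffice.*

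**Proof.** The space in Fact 2 has $d=L=n$, $\tau=1$ and $\Lambda=n(q-1)$. Apply Lemmas 7.1, 2.1 and 4.1, together with (1).

The class depends on the coefficient only through the divisor $q$, and the coefficient 0 gives only constants. The union over all coefficients therefore has at most $\gamma(N)2^{s(n+1)}$ members. Apply (1) again. □

The gap boxes of Lemma 6.1 are too numerous when $s$ is close to $n$. For this range we use a second example, with unit vectors as addresses. Unit vectors are also used to shorten normal forms of functions with few zeros; see Zhuravlev and Kogan [14] and Dyakonov [7].

For the upper bound we need Simpson's theorem [13], in the form of [2, Theorem 2.4]. Applied to $Z_q^n$, it says that a minimal cover by boxes which together constrain $\nu$ variables has at least $\nu(q-1)+1$ members.

**Theorem 8.2.** *Let $n\ge8q^2$, $8q^2\le m\le m'$ and $m\le q^{n/2}$. Then*

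$$\frac{m\min(n,m')}{43q^2}\ \le\ Q(\mathbf C^a_{N,n}(m,m'))\ \le\ 2\min(n,m')\bigl(m\log(q+2)+\log n\bigr)+1 .$$

*The same inequalities hold for the VC dimension, and randomized learners need at least a quarter of the lower bound.*

**Proof.** By Fact 2 we may work in $Z_q^n$.

*The family.* We choose the integers $R$, $J$ and $A$ below. Take variables $\zeta_1,\dots,\zeta_R$, $v_1,\dots,v_R$ and $y_1,\dots,y_J$. Let the remaining variables form a space $U$, partitioned into $A$ boxes $U_\alpha$.

For $1\le\beta\le R$, *address $\beta$* is the assignment in which $\zeta=1^\beta0^{R-\beta}$ and $v$ is the $\beta$-th unit vector. Put $f_M=0$ if $(\zeta,v)$ is not an address. At address $\beta$, with $u\in U_\alpha$, put

$$f_M(u,\zeta,v,y)=\bigwedge_{j:\,y_j\ne0}M(\alpha,\beta,j).$$

This is a conjunctive family of dimension $ARJ$.

*The ones.* For each $\alpha$ and $\beta$, take the box requiring $u\in U_\alpha$, address $\beta$, and $y_j=0$ whenever $M(\alpha,\beta,j)=0$. These $AR$ boxes cover exactly the ones.

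*The zeros.* The points that carry no address are covered exactly by at most $2Rq$ boxes:

* $2R(q-2)$ boxes giving some $\zeta_\beta$ or $v_\beta$ a value outside $\{0,1\}$;
* $R$ boxes, namely $\zeta_1=0$ and $(\zeta_\beta,\zeta_{\beta+1})=(0,1)$ for $\beta<R$;
* at most three boxes for each $\beta$, namely $(v_\beta,\zeta_\beta)=(1,0)$, $(v_\beta,\zeta_{\beta+1})=(1,1)$ if $\beta<R$, and $v_\beta=0$ with $\zeta=1^\beta0^{R-\beta}$.

For each $\alpha$, $j$ and $c\ne0$, add the box

$$u\in U_\alpha,\qquad y_j=c,\qquad v_\beta=0\ \text{ for all $\beta$ with } M(\alpha,\beta,j)=1 .$$

Address $\beta$ satisfies the last condition exactly when $M(\alpha,\beta,j)=0$. Thus these boxes contain only zeros, and they cover all zeros that carry an address. The CNF has at most $2Rq+AJ(q-1)$ clauses.

*The parameters.* Let $R=\lfloor\min(n,m)/(4q)\rfloor$. Then $R\ge2q$ and $R\ge\min(n,m)/(8q)$. Let

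$$J=\left\lfloor\min\left(\frac n4,\ \frac{m'R}{2qm}\right)\right\rfloor .$$

The minimum is at least 1. It is also at least $\min(n,m')/(16q^2)$, because $m'\min(n,m)/m\ge\min(n,m')$. Hence $J\ge\min(n,m')/(32q^2)$.

Since $2R+J\le n/2$, we have $|U|\ge q^{n/2}\ge m$. Lemma 4.2 with $\rho=m/R\ge4q$ gives $3m/4\le AR\le m$. The DNF therefore has at most $m$ terms, and the CNF has at most $m/2+m'/2\le m'$ clauses. The dimension is at least $3m\min(n,m')/(128q^2)$, and Lemma 2.1 gives the lower bounds.

*The upper bound.* Given a function in the class, take a minimal subcover of its at most $m+m'$ boxes. By Simpson's theorem it constrains at most $\nu=\min(n,2m')$ variables. The function is thus a union of at most $m$ boxes on some set of $\nu$ variables. There are at most $n^\nu((q+1)^\nu+1)^m\le n^\nu(q+2)^{\nu m}$ such functions. Apply (1). □

**Remark 8.3.** For fixed $q$ and $m\ge\log n$, the two bounds agree up to a constant factor. In particular, take $N=2$ and $\max(32,\log n)\le m\le m'\le n$. Boolean functions with an $m$-term DNF and an $m'$-clause CNF then have VC dimension and query complexity $\Theta(mm')$. So the number of equivalence queries in Bshouty's algorithm already has the order of the least possible total number of queries.

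## 9 Concluding Remarks

In the ranges stated, learning from the sizes of the module DNF and CNF costs $\Theta(n)$ queries per term with one known coefficient, and $\Theta(n\log\gamma(N))$ queries per term with arbitrary coefficients. Our lower bounds concern the sum of the two kinds of queries. They do not prevent a learner from exchanging one kind for the other.

Two questions remain. The first is whether a polynomial time learner can attain these totals, since our upper bounds use the halving algorithm. The second is the behavior below the size threshold of Theorem 7.2 when $N$ is large. For one variable, Corollary 7.3 places the worst-case exponent of $s$ between $4/3$ and $3/2$, and we do not know its value.
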